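# Spurious attractors of replicated residual-cancellation neurodynamics in second-order cone optimization: Sharp graph and curvature conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Sun, Wang, and Zhong track the Karush–Kuhn–Tucker (KKT) path of a strongly convex second-order cone (SOC) program with an anchor and several diffusively coupled copies of one residual-cancellation flow. Their synchronization theorem requires an impulsive-delay condition that their successful experiments violate. This paper shows that the condition cannot be deleted, even for constant data, and locates two exact boundaries. First, on a strongly connected graph with any positive gains, some program has a spurious network equilibrium if and only if the graph fails detailed balance. The equilibrium can be made exponentially stable for all bounded delays. Second, with constant data and smoothing, no disturbance, and correction gains at most one, the network converges globally to the smoothed KKT point on every graph, provided that the Hessian dominates the identity on the null space of the equality constraints. No smaller multiple of the identity suffices. Finally, on every strongly connected graph without detailed balance, and for every prescribed contraction rate, some program keeps all solvers away from its optimizer despite small, frequent event-triggered Top-$p$ corrections of that rate. The programs constructed depend on the graph and the gains.

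**Keywords:** second-order cone optimization; zeroing neural network; spurious equilibrium; detailed balance; event-triggered Top-$p$ correction

**Mathematics Subject Classification:** 34D06, 34D23, 65K05, 90C25

## 1. Introduction

Redundant solvers are meant to make online optimization more reliable. For contact-force allocation with exact friction cones, Wu et al. [12] combine a smoothed natural residual, in the tradition of [2], with a zeroing law of the kind introduced in [13]. One unit running this law drives its KKT residual to zero exponentially. Several units are then coupled over a weighted directed graph, and those farthest from an anchor unit are occasionally corrected toward it.

Synchronization is proved in [12, Theorem 5.2] when the contraction rate of the corrections outweighs a Lipschitz bound for the vector field and the coupling terms. Section 6.6 of that paper reports that the nominal parameters fail this condition, although the simulations behave well. Every unit solves the same strongly convex problem, and the coupling only averages their states. It is therefore natural to ask whether any condition is needed.

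Diffusion is known to disturb stable systems. Smale [9] coupled two globally stable cells so that they oscillate, and related oscillations and chaos are studied in [3, 5]. These constructions use a nonscalar coupling matrix. Weinberger [11] produced blowup with equal diffusion coefficients and specially designed kinetics. Sidorenko and Thunberg [8] showed that directed graphs can obstruct almost-global consensus on spheres. For complementarity problems, full Newton steps can cycle [1]. None of these results settles the present question. Here the coupling is scalar, time is continuous, the correct state is locally stable, and the field must be the Newton field of a strongly convex SOC program.

This paper determines when such a network can come to rest at a wrong answer. Its contributions, all for constant problem data, are as follows.

(i) On a strongly connected graph with fixed positive gains, spurious equilibria are absent for all programs exactly when the graph satisfies detailed balance. Otherwise some program has an exponentially stable one (Theorems 3.1 and 5.1).

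(ii) If $Q\succeq I$ on the null space of the equality constraints, the undisturbed network with constant smoothing converges globally for all graphs, bounded delays, and correction gains in $[0,1]$. This is false with $\sigma I$ in place of $I$ for every $\sigma<1$ (Theorems 3.2 and 5.2).

(iii) On a strongly connected graph without detailed balance, no problem-independent lower bound on the correction rate guarantees synchronization of the event-triggered system (Theorem 5.3).

Two ingredients are borrowed. The Lyapunov function in (ii) adapts the forward–backward envelope of Patrinos and Bemporad [4] to a normal map in the sense of Robinson [6]. Recovering an objective from finitely many prescribed gradients uses the multisecant criterion of Schnabel [7], in the spirit of worst-case interpolation [10]. The new steps are a family of test configurations at the cone vertex that detects detailed balance, and a way of adding cones that makes a given equilibrium attracting.

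## 2. Smoothed KKT residual and replicated solver network

This section recalls the model of [12] for constant data and zero disturbance, and defines the equilibria under study.

### 2.1. Residual and Newton map

Consider
$$
\min_x\ \tfrac12x^\top Qx+q^\top x\quad\text{s.t.}\quad Gx+\omega=0,\quad x\in\mathcal K, \tag{2.1}
$$
where $Q=Q^\top\succ0$, the matrix $G$ has full row rank $\ell\ge0$, and $\mathcal K$ is a product of SOCs. The three-dimensional SOC is denoted by $\mathcal Q_3$. On a block $v=(v_0,\bar v)$, the smoothed projector of [12] is
$$
\Pi^\varepsilon(v)=\frac12\sum_\pm p_\varepsilon(v_0\pm r)\Big(1,\pm\frac{\bar v}r\Big),\qquad r=\sqrt{\|\bar v\|^2+\varepsilon^2},\quad p_\varepsilon(s)=\frac{s+\sqrt{s^2+\varepsilon^2}}2 .
$$
It is jointly homogeneous of degree one in $(v,\varepsilon)$, and $\Pi=\Pi^0$ is the metric projector. For $\varepsilon>0$, the derivative $P_\varepsilon=D\Pi^\varepsilon$ is symmetric and $0\prec P_\varepsilon\prec I$ [12, Lemma 3.1]. Hence $\Pi^\varepsilon=\nabla\psi_\varepsilon$ for a strictly convex function $\psi_\varepsilon$.

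Write $z=(x,\mu,\lambda)$ and $w=x-\lambda$. The residual is
$$
\mathcal R_\varepsilon(z)=\big(Qx+q+G^\top\mu-\lambda,\ \ Gx+\omega,\ \ x-\Pi^\varepsilon(w)\big).
$$
We call the first two equations of $\mathcal R_\varepsilon=0$ the *linear rows*. If points $z_j$ satisfy them and $\sum_jc_j=0$, then
$$
\Big(\sum_jc_jx_j\Big)\cdot\Big(\sum_jc_j\lambda_j\Big)=\Big\|\sum_jc_jx_j\Big\|_Q^2\ge0. \tag{2.2}
$$

The Jacobian $\mathcal J_\varepsilon$ has last block row $(I-P,0,P)$ with $P=P_\varepsilon(w)$. The proof of [12, Lemma 3.1] shows that this matrix is nonsingular for every symmetric $P$ with $0\prec P\prec I$. Applied to averaged Jacobians, this makes $\mathcal R_\varepsilon$ injective.

For $\ell=0$, the condition $0\preceq P\preceq I$ suffices. Indeed, a kernel vector $(u,Qu)$ gives $u^\top Qu=-y^\top P(I-P)y\le0$ with $y=u-Qu$. The inverse Jacobian is then uniformly bounded, so $\mathcal R_\varepsilon$ has a zero by Hadamard's theorem. For $\ell>0$ we assume, as in [12], that a zero exists. It is denoted by $z^*$.

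The Newton map is $\mathcal N_\varepsilon(z)=z-\mathcal J_\varepsilon(z)^{-1}\mathcal R_\varepsilon(z)$. Thus $z'=\mathcal N_\varepsilon(z)$ is the unique point that satisfies the linear rows and
$$
x'=\Pi^\varepsilon(w)+P_\varepsilon(w)(w'-w). \tag{2.3}
$$
In particular, it depends on $z$ only through $w$.

### 2.2. Anchor, delayed solvers, and sparse corrections

For constant $\varepsilon$, the residual-cancellation field is $\mathcal F(z)=\gamma(\mathcal N_\varepsilon(z)-z)$. A varying schedule adds the feedforward term $-\dot\varepsilon\,\mathcal J_\varepsilon^{-1}\partial_\varepsilon\mathcal R_\varepsilon$. Along $\dot z=\mathcal F(z)$, the residual decays like $e^{-\gamma t}$. The anchor $z_0$ and the solvers $z_1,\dots,z_N$, $N\ge2$, obey
$$
\dot z_i=\mathcal F(z_i)+\alpha\sum_{j=1}^Na_{ij}\,[z_j(t-\tau_{ij}(t))-z_i],\qquad i=0,\dots,N. \tag{2.4}
$$
Here $\alpha,\gamma>0$, $a_{ij}\ge0$, and $a_{ii}=a_{0j}=0$. The histories are continuous, and the delays are continuous with values in $[0,\bar\tau]$.

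At an event time $t_k$, the set $\mathcal P_k$ consists of the $p$ solvers with the largest weighted errors $\pi_i\|z_i-z_0\|^2$, and
$$
z_i(t_k^+)=(1-\beta_i^k)z_i(t_k^-)+\beta_i^kz_0(t_k),\qquad i\in\mathcal P_k. \tag{2.5}
$$
Let $V_s$ be the sum of the weighted errors, and put $t_0=0$. The next event occurs at the first $t\ge t_k+\Delta_{\min}$ with
$$
V_s(t)\ge\vartheta e^{-\lambda_e(t-t_k)}V_s(t_k^+)+\varrho_R\|\mathcal R_\varepsilon(z_0)\|^2+\varrho_d, \tag{2.6}
$$
or at $t_k+\Delta_{\max}$ if that is earlier. Here $\pi_i,\lambda_e,\Delta_{\min}>0$, $\vartheta>1$, and $\varrho_R,\varrho_d\ge0$.

For a common gain $\beta$, the jump factor in [12] is $\chi=1-\frac pN\beta(2-\beta)$. We call $|\ln\chi|/\Delta_{\max}$ the *correction rate*.

### 2.3. Equilibria and delay comparison

Frequent small corrections act as a continuous pull toward the anchor. To include this effect, take $\kappa_1,\dots,\kappa_N\ge0$ and define, on arrays $v=(v_0,\dots,v_N)$,
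$$
(Lv)_0=0,\qquad (Lv)_i=\alpha\sum_ja_{ij}(v_i-v_j)+\kappa_i(v_i-v_0),\qquad T=I+L/\gamma .
$$
The matrix $T$ is a strictly diagonally dominant M-matrix with unit row sums. Hence $T^{-1}$ is nonnegative with unit row sums. Let $T_\circ$ be the block of $T$ with indices $1,\dots,N$.

An array $z=(z_0,\dots,z_N)$ is an *equilibrium* if
$$
\mathcal N_\varepsilon(z_i)=(Tz)_i,\qquad i=0,\dots,N. \tag{2.7}
$$
The equation for $i=0$ says that $z_0=z^*$. For $\kappa=0$, the equilibria are exactly the constant solutions of (2.4). An equilibrium is *spurious* if some $z_i\ne z^*$. It is *contractive* if, for one norm $\|\cdot\|_*$ on the state space, $\|D\mathcal N_\varepsilon(z_i)\|_*<1/2$ for all $i$.

The graph satisfies *detailed balance* if there are $d_i>0$ with $d_ia_{ij}=d_ja_{ji}$ for all solvers $i,j$. We use the following standard comparison argument.

**Lemma 2.1** (Delay comparison). *Let $y_0,\dots,y_N\ge0$ be locally Lipschitz between events, and let $Y$ be a $C^1$ function with $y_i<Y$ on $[-\bar\tau,0]$. Suppose that, as long as all $y_j<Y$,*
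$$
\dot y_i\le-cy_i+\alpha\sum_ja_{ij}[y_j(t-\tau_{ij})-y_i]+b(t)\ \text{ a.e.},\qquad y_i(t_k^+)\le\max\{y_i(t_k^-),y_0(t_k^-)\}. \tag{2.8}
$$
*If $Y$ satisfies the reverse differential inequality for every $i$, then $y_i<Y$ at all times. In particular, if (2.8) holds with $c>0$ and $b=O(e^{-\nu t})$, $\nu>0$, then all $y_i$ decay exponentially.*

*Proof.* Before a first failure, $(Y-y_i)'\ge-(c+\alpha\sum_ja_{ij})(Y-y_i)$. The gap therefore cannot close between events, and jumps keep it positive. For the last claim, take $Y=Y_0e^{-\nu't}$ with $Y_0$ large, where $0<\nu'\le\nu$ and $\nu'+\alpha\sum_ja_{ij}(e^{\nu'\bar\tau}-1)\le c/2$ for all $i$. $\square$

Near a contractive equilibrium $\bar z$ with $\kappa=0$, the lemma applies to $y_i=\|z_i-\bar z_i\|_*$ with $c=\gamma/2$, $b=0$, and $Y_0$ small. Such an equilibrium of (2.4) is thus locally exponentially stable for all bounded delays.

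## 3. Conditions that exclude spurious equilibria

This section proves the positive halves of the two characterizations. Throughout, $\varepsilon>0$ is constant.

### 3.1. Detailed balance

**Theorem 3.1** (Uniqueness under detailed balance). *If the graph satisfies detailed balance, then there is no spurious equilibrium for any program (2.1), any $\alpha,\gamma>0$, or any $\kappa\ge0$.*

*Proof.* Define the symmetric nonnegative form
$$
\mathcal E(u,v)=\frac\alpha2\sum_{i,j\ge1}d_ia_{ij}(u_i-u_j)\cdot(v_i-v_j)+\sum_{i\ge1}d_i\kappa_i(u_i-u_0)\cdot(v_i-v_0).
$$
Detailed balance gives $\mathcal E(u,v)=\sum_{i\ge1}d_i(Lu)_i\cdot v_i$ whenever $v_0=0$.

Let $z$ be an equilibrium. Each $z_i$ is an average of Newton iterates, so it satisfies the linear rows. By (2.2), $\mathcal E(x,\lambda)\ge0$ and $(Lx)_i\cdot(L\lambda)_i\ge0$.

Put $r_i=x_i-\Pi^\varepsilon(w_i)$ and $P_i=P_\varepsilon(w_i)$, so that $r_0=0$. Equations (2.3) and (2.7) give
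$$
(Lx)_i+\gamma r_i=P_i(Lw)_i,\qquad (L\lambda)_i+\gamma r_i=-(I-P_i)(Lw)_i .
$$
These two vectors have a nonpositive inner product. Therefore $-r_i\cdot(Lx+L\lambda)_i\ge\gamma\|r_i\|^2$.

Between two nodes whose values of $w$ differ by $\delta$, the differences of $x-r$ and $\lambda-r$ are $\bar P\delta$ and $-(I-\bar P)\delta$, where $\bar P$ is an average of $P_\varepsilon$. Consequently,
$$
0\ge\mathcal E(x-r,\lambda-r)=\mathcal E(x,\lambda)+\mathcal E(r,r)-\sum_id_i\,r_i\cdot(Lx+L\lambda)_i\ge\gamma\sum_id_i\|r_i\|^2 .
$$
All residuals vanish, so every $z_i$ equals $z^*$. $\square$

### 3.2. Unit curvature

**Theorem 3.2** (Global convergence). *Suppose that $u^\top Qu\ge\|u\|^2$ for all $u\in\ker G$, and that $\beta_i^k\in[0,1]$. Then every solution of (2.4)–(2.5) exists for all time, and every $z_i$ converges exponentially to $z^*$. This holds for all graphs, gains, bounded delays, and histories, for all corrected sets, and for all event times without finite accumulation.*

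*Proof.* Let the columns of $Z$ be an orthonormal basis of $\ker G$. Put $W=Z(Z^\top QZ)^{-1}Z^\top$ and $B=I-W$. Both matrices are positive semidefinite. Since $I-WQ$ vanishes on $\ker G$, it equals $UG$ for some matrix $U$. Combining the three residual blocks with coefficients $W,U,-B$ gives
$$
Ww+B\,\Pi^\varepsilon(w)+Wq+U\omega ,
$$
which depends only on $w$.

Let $\delta=w-w^*$, $g=\Pi^\varepsilon(w)-\Pi^\varepsilon(w^*)$, and $P=P_\varepsilon(w)$. The Newton increment $v=w'-w$ therefore satisfies
$$
(W+BP)v=-W\delta-Bg. \tag{3.1}
$$
Let $H$ be the orthogonal projector onto $\ker B$. Put $h=H\delta$ and $S=B^+W\succeq0$, where $B^+$ is the pseudoinverse. Multiplying (3.1) by $H$ and by $B^+$ yields
$$
Hv=-h,\qquad Sv+(I-H)Pv=-S\delta-(I-H)g. \tag{3.2}
$$
By the first identity and Lemma 2.1, $\|h_i(t)\|\le Ce^{-\nu t}$ at every node, for some $\nu>0$. Below, $C$ denotes constants that may depend on the history.

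Consider
$$
V(w)=\psi_\varepsilon(w)-\psi_\varepsilon(w^*)-\Pi^\varepsilon(w^*)\cdot\delta+\tfrac12\delta^\top S\delta .
$$
This function is strictly convex with minimum zero, so its sublevel sets are bounded. Also $\|g\|^2\le2V$, because $\psi_\varepsilon$ is convex with a 1-Lipschitz gradient. By (3.2),
$$
\nabla V\cdot v=-v^\top Sv-v^\top Pv-h\cdot Pv-g\cdot h\le-\tfrac12v^\top Pv+\tfrac12\|h\|^2+\|g\|\|h\|. \tag{3.3}
$$
Convexity bounds the coupling terms and the jumps of $y_i=V(w_i)$ as required in (2.8). Apply Lemma 2.1 with $c=0$ and an increasing bounded solution of $\dot Y=Ce^{-\nu t}(1+Y)$. It shows that all $w_i$ stay in one ball. On this ball $\mathcal N_\varepsilon$ is bounded, so the solution is global.

On the same ball, $P_\varepsilon\succeq c_1I$ for some $c_1>0$, and $V$ is comparable to $\|\delta\|^2$. The right side of (3.1) is $-(W+B\bar P)\delta$, where $c_1I\preceq\bar P\preceq I$. Every such matrix $W+B\bar P$ is nonsingular: a kernel vector $u$ satisfies $Hu=0$, and then $u^\top(S+\bar P)u=0$. Compactness gives $\|\delta\|\le C\|v\|$.

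Thus (3.3) yields (2.8) with $c>0$ and $b=O(e^{-\nu t})$. Hence $w_i\to w^*$ exponentially, and so $\mathcal N_\varepsilon(z_i)\to z^*$ exponentially. A last application of Lemma 2.1, to $y_i=\|z_i-z^*\|$, completes the proof. $\square$

**Remark 3.1.** Both contact-force objectives in [12] satisfy $Q\succeq I$, and the nominal correction gain is $0.65$. Theorem 3.2 therefore certifies their frozen-time instances. For any other program, the curvature hypothesis can be enforced by multiplying the objective by a constant.

### 3.3. Orthant constraints

The next statement shows that asymmetry of the graph is not enough by itself. The geometry of the cone also matters.

**Proposition 3.1** (No spurious equilibria for the orthant). *Let $\mathcal K=\mathbb R^n_+$, smoothed coordinatewise by $p_\varepsilon$. If the graph is strongly connected and $\kappa=0$, then there is no spurious equilibrium.*

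*Proof.* Let $\mathbb E$ denote averaging over solvers with the positive stationary weights of the graph, so that $\mathbb E(Lv)=0$ for every array $v$. At an equilibrium, put $u=Lw/\gamma$. In each coordinate, (2.3) reads
$$
x'=p_\varepsilon(w)+p_\varepsilon'(w)u,\qquad\lambda'=p_\varepsilon(-w)-p_\varepsilon'(-w)u .
$$
Since $p_\varepsilon(w)p_\varepsilon(-w)=\varepsilon^2/4$, we have $x'\lambda'=\varepsilon^2/4-p_\varepsilon'(w)p_\varepsilon'(-w)u^2$.

Convexity gives $p_\varepsilon'(w_i)(Lw)_i\ge(Lp_\varepsilon(w))_i$. Hence $\mathbb Ex'\ge\mathbb Ep_\varepsilon(w)$, and similarly $\mathbb E\lambda'\ge\mathbb Ep_\varepsilon(-w)$. By the Cauchy–Schwarz inequality, $\mathbb Ex'\,\mathbb E\lambda'\ge\varepsilon^2/4$. The covariance of $x'$ and $\lambda'$ is therefore at most $-\mathbb E[p_\varepsilon'(w)p_\varepsilon'(-w)u^2]$.

By (2.2), the sum of these covariances over all coordinates is nonnegative. Thus $Lw=0$, and all solvers share the same $w$ and the same Newton iterate. By (2.7), each solver equals this iterate, so each equals $z^*$. $\square$

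## 4. Programs with prescribed attracting equilibria

This section chooses the cone arguments $w_i$ first and builds the objective afterward. Here $\ell=0$, all cones are copies of $\mathcal Q_3$, and $\varepsilon=0$ unless stated otherwise. A vector is *regular* if each block satisfies $0<\|\bar v\|\ne|v_0|$. Near a regular vector and $\varepsilon=0$, the map $\Pi^\varepsilon(v)$ is jointly smooth, so the definitions of Section 2.3 still apply.

### 4.1. Patterns and interpolation

A *pattern* is an array $w=(w_0,\dots,w_N)$ of regular vectors in some $\mathbb R^{3m}$. With $P=P_0$, define
$$
\xi_i=P(w_i)(Tw)_i,\qquad\eta_i=\xi_i-(Tw)_i. \tag{4.1}
$$
Let $X$ and $\Lambda$ have columns $\xi_i-\xi_0$ and $\eta_i-\eta_0$, $i=1,\dots,N$. For $\sigma\ge0$, set
$$
M_\sigma(w)=X^\top(\Lambda-\sigma X)\in\mathbb R^{N\times N}.
$$
Concatenating patterns adds these matrices, and $M_\sigma(tw)=t^2M_\sigma(w)$ for $t>0$. The matrices $M_\sigma(w)$ therefore form a convex cone.

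**Lemma 4.1** (Interpolation). *If $M=M_\sigma(w)$ is symmetric positive definite, then some program with $Q\succ\sigma I$ has an equilibrium with $x_i-\lambda_i=w_i$ and affinely independent $x_0,\dots,x_N$.*

*Proof.* The matrix $X$ has full column rank. Following the multisecant construction [7], put $Y=\Lambda-\sigma X$ and
$$
Q=\sigma I+YM^{-1}Y^\top+\big(I-X(X^\top X)^{-1}X^\top\big),\qquad q=\eta_0-Q\xi_0 .
$$
The last two summands of $Q$ are positive semidefinite and have no common nonzero null vector. Hence $Q\succ\sigma I$.

Since $QX=\Lambda$, each $z_i'=(\xi_i,\eta_i)$ satisfies the linear row. Put $z=T^{-1}z'$, so that $x_i-\lambda_i=w_i$. Homogeneity gives $P(w_i)w_i=\Pi(w_i)$, and thus (4.1) is exactly (2.3). This proves (2.7). Finally, the $\xi_i$ are affinely independent, and the invertible matrix $T^{-1}$ with unit row sums preserves this property. $\square$

### 4.2. Stabilization by additional cones

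**Lemma 4.2** (Stabilization). *Let $0\le\sigma<1$ and $\mathcal P\subset\{1,\dots,N\}$. Suppose that $M_\sigma(w)$ is symmetric positive definite for some pattern. Then some program with $Q\succ\sigma I$ has a contractive equilibrium $\bar z$ with regular $\bar w_i$, with $\bar x_i\ne\bar x_0$ for all $i\ge1$, and with*
$$
\pi_i\|\bar z_i-\bar z_0\|^2>\pi_j\|\bar z_j-\bar z_0\|^2\qquad(i\in\mathcal P,\ j\in\{1,\dots,N\}\setminus\mathcal P). \tag{4.2}
$$
*The equilibrium and these properties persist under small changes of $\varepsilon$ and $\kappa$.*

*Proof.* **Step 1: separating the nodes.** Let $o=(-2,1,0)\in-\operatorname{int}\mathcal Q_3$. For each solver $j$, append a block equal to $(1+b_j)o$ at node $j$ and to $o$ at every other node. In these blocks $\xi=0$, so $M_\sigma$ is unchanged. The squared error $\|z_j-z_0\|^2$ increases by $5b_j^2$. Choose $b_j>0$ so that (4.2) holds. The vectors $w_0,\dots,w_N\in\mathbb R^n$ are now affinely independent.

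Apply Lemma 4.1 and write $\Sigma=Q-I$. Then
$$
(Tw)_i+\Sigma\xi_i=-q\qquad\text{for all }i. \tag{4.3}
$$

**Step 2: cancelling third derivatives.** Let $\psi=\frac12\|\Pi\|^2$, so that $\nabla\psi=\Pi$. Fix $v=(0,1,0)$. Near this point $\psi=\frac14(v_0+\|\bar v\|)^2$, and hence $D^3\psi(v)\ne0$.

For a node $i$, let $\mathcal O_i$ be the set of matrices $E\in\mathbb R^{3\times n}$ such that $E(w_j-w_i)$ is a regular point of $-\mathcal Q_3$ for every $j\ne i$. This set is open, and it is nonempty by affine independence.

The tensors $D^3\psi(v)[E\,\cdot,E\,\cdot,E\,\cdot]$, $E\in\mathcal O_i$, span all symmetric 3-tensors on $\mathbb R^n$. Indeed, a linear functional that annihilates them gives a polynomial in $E$ vanishing on an open set, and hence everywhere. Taking $E$ of rank one shows that it annihilates all cubes of linear forms, and these span.

For $E\in\mathcal O_i$ and $\delta,t>0$, consider the function of $y\in\mathbb R^n$
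$$
\psi\big(t^3\delta v+tE(y-w_i)\big)-2\psi\big(2t^3\delta v+tE(y-w_i)\big)+\psi\big(3t^3\delta v+tE(y-w_i)\big).
$$
By homogeneity, its gradient and Hessian vanish at $w_i$. Its third derivative there is $(3\delta)^{-1}D^3\psi(v)[E\,\cdot,E\,\cdot,E\,\cdot]$, independently of $t$. For small $t$, it vanishes near every other $w_j$.

Adding finitely many of these functions with suitable signs and values of $\delta$, we obtain
$$
g(y)=\sum_cs_c\,\psi(E_cy+b_c),\qquad s_c=\pm1,
$$
such that, at every node,
$$
\nabla g(w_i)=0,\qquad\nabla^2g(w_i)=0,\qquad D^3g(w_i)=-D^3\psi(w_i). \tag{4.4}
$$
All arguments $E_cw_i+b_c$ are regular. The number of terms is fixed, and $E_c,b_c\to0$ as $t\to0$.

**Step 3: realizing $g$ by cones.** Define the affine map $\mathsf Ey+\mathsf b=\big(y,(s_c(E_cy+b_c))_c\big)$, and put $\Psi(y)=\psi(\mathsf Ey+\mathsf b)$. Moreau's identity $\psi(-a)=\frac12\|a\|^2-\psi(a)$ gives
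$$
\nabla\Psi(y)=\Pi(y)+\nabla g(y)+\Gamma y+l,\qquad\Gamma=\sum_{s_c=-1}E_c^\top E_c,
$$
for a constant vector $l$. Take the pattern $\bar w_i=\mathsf Ew_i+\mathsf b$, and define $\bar\xi_i,\bar\eta_i$ by (4.1). With $u_i=(Tw)_i-w_i$, (4.4) yields
$$
\mathsf E^\top\bar\xi_i=\nabla\Psi(w_i)+\nabla^2\Psi(w_i)u_i=\xi_i+\Gamma(Tw)_i+l,\qquad D^3\Psi(w_i)=0. \tag{4.5}
$$

For small $t$, define the symmetric matrices $\bar\Sigma=(I-\Sigma\Gamma)^{-1}\Sigma$ and $\bar Q=I+\mathsf E\bar\Sigma\mathsf E^\top$. Since $I+\bar\Sigma\Gamma=(I-\Sigma\Gamma)^{-1}$, equations (4.3) and (4.5) give
$$
\bar Q\bar\xi_i-\bar\eta_i=\mathsf b+\mathsf E\big[\bar\Sigma l-(I-\Sigma\Gamma)^{-1}q\big]=:-\bar q ,
$$
independently of $i$. As in Lemma 4.1, $\bar z=T^{-1}(\bar\xi,\bar\eta)$ is an equilibrium for $(\bar Q,\bar q)$.

As $t\to0$, we have $\bar Q\to\operatorname{diag}(Q,I)\succ\sigma I$. The old blocks of the equilibrium are unchanged, and the new ones tend to zero. Fix $t$ so small that $\bar Q\succ\sigma I$ and (4.2) holds.

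**Step 4: contractivity.** Differentiating the linear row and (2.3) at $\bar z_i$ gives
$$
\delta w'=-\mathsf E\bar\Sigma\mathsf E^\top\delta x',\qquad\delta x'=P\,\delta w'+D^2\Pi(\bar w_i)[\mathsf Eu_i,\delta w],\qquad P=P(\bar w_i).
$$
Thus $\delta w'$ always lies in the range of $\mathsf E$.

If $\delta w$ lies in that range, then $\mathsf E^\top$ annihilates the last term, because $D^3\Psi(w_i)=0$. In that case $\bar QP\,\delta w'+(I-P)\delta w'=0$. Taking the inner product with $P\,\delta w'$ gives $P\,\delta w'=0$, and then $\delta w'=0$. Finally, $\delta w=0$ implies $\delta z'=0$.

Every $D\mathcal N_0(\bar z_i)$ therefore maps each space in the chain
$$
\{\text{all }\delta z\}\supset\{\delta w\in\operatorname{range}\mathsf E\}\supset\{\delta w=0\}\supset\{0\}
$$
into the next one. These matrices are strictly block triangular in a common basis. Rescaling the three blocks produces a norm in which they all have norm below $1/2$.

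In the corresponding maximum norm, the derivative of $z\mapsto T^{-1}\mathcal N_0(z)$ at $\bar z$ has norm below $1/2$. The implicit function theorem gives persistence. $\square$

### 4.3. Test patterns at the cone vertex

It remains to produce patterns with $M_\sigma\succ0$. We do so by separation, using the trace inner product. For $C\in\mathbb R^{N\times N}$, let $\widehat C$ be its extension to indices $0,\dots,N$ with zero row and column sums. Then
$$
\langle C,M_\sigma(w)\rangle=\sum_{j,l=0}^N\widehat C_{jl}\,\xi_j\cdot(\eta_l-\sigma\xi_l).
$$
Introduce the orthonormal frame
$$
e_\pm(\varphi)=\tfrac1{\sqrt2}(1,\pm\cos\varphi,\pm\sin\varphi),\qquad e_\perp(\varphi)=(0,-\sin\varphi,\cos\varphi).
$$
For $u,v>0$, direct differentiation gives
$$
\Pi(ue_+-ve_-)=ue_+,\qquad P(ue_+-ve_-)=e_+e_+^\top+\frac u{u+v}\,e_\perp e_\perp^\top. \tag{4.6}
$$

**Lemma 4.3** (Separating matrices). *Let the graph be strongly connected, and suppose that $\langle C,M_\sigma(w)\rangle\le0$ for every pattern.*

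*(a) If $i\ge1$, $j\ge0$, and $T_{ij}=0$, then $(\widehat CT)_{ij}=0$.*

*(b) If $\sigma=0$, then $CT_\circ=C^\top T_\circ=D(T_\circ-I)$ for a diagonal matrix $D$.*

*Proof.* Fix $i\ge1$, and write $e=e_+(0)$ and $f=e_-(0)$. Take $u_j,v_j>0$ for $j\ne i$, and set $u_i=v_i=0$. Consider the one-block pattern
$$
w_j=u_je-v_jf\quad(j\ne i),\qquad w_i=\delta\,[\theta e_+(\varphi)-(1-\theta)e_-(\varphi)],
$$
with $0<\theta<1$ and $0<\varphi<\pi$. Let $\delta\downarrow0$; the matrix $P(w_i)$ does not depend on $\delta$.

Put $U=Tu$ and $V=Tv$. Node $i$ receives at least one input, so $U_i,V_i<0$. In the limit,
$$
\xi_j=U_je+\mathbf 1_{j=i}\,\zeta,\qquad\eta_j=V_jf+\mathbf 1_{j=i}\,\zeta
$$
for a vector $\zeta$, which we now compute. Let $c=\cos^2(\varphi/2)$ and $s=\sin^2(\varphi/2)$. In the frame at angle $\varphi$,
$$
e=(c,s,-\sqrt{2cs}),\qquad f=(s,c,\sqrt{2cs}),\qquad\zeta=(-V_is,\,-U_is,\,\sqrt{2cs}\,h),
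$$
where $h=(1-\theta)U_i-\theta V_i$. The hypothesis becomes
$$
(\widehat C^\top Tu)_i\,e\cdot\zeta+(\widehat CTv)_i\,f\cdot\zeta+\widehat C_{ii}\|\zeta\|^2\le\sigma\sum_{j,l}\widehat C_{jl}\,\xi_j\cdot\xi_l. \tag{4.7}
$$
By continuity, it also holds for $\theta\in\{0,1\}$. As $\varphi\downarrow0$,
$$
\frac{e\cdot\zeta}s\to-V_i-2h,\qquad\frac{f\cdot\zeta}s\to-U_i+2h,\qquad\frac{\|\zeta\|^2}s\to2h^2. \tag{4.8}
$$

(a) If $T_{ij}=0$, then neither $\zeta$ nor any $\xi_l$ depends on $v_j$. Letting $v_j\to\infty$ in (4.7) gives $(\widehat CT)_{ij}\,f\cdot\zeta\le0$. For small $\varphi$, (4.8) shows that $f\cdot\zeta$ is positive at $\theta=1$ and negative at $\theta=0$. Hence $(\widehat CT)_{ij}=0$.

(b) Divide (4.7) by $s$ and use (4.8). Taking $\theta=1$ and scaling $u$ to infinity gives
$$
(\widehat C^\top Tu)_i\,(Tv)_i\le(\widehat CTv)_i\,(Tu)_i .
$$
Taking $\theta=0$ and scaling $v$ to infinity gives the reverse inequality. The ratios $(\widehat C^\top Tu)_i/(Tu)_i$ and $(\widehat CTv)_i/(Tv)_i$ therefore equal one constant $d_i$ for all admissible $u,v$.

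Off the diagonal, the $i$th rows of $\widehat CT$ and $\widehat C^\top T$ thus agree with that of $d_i(T-I)$. All three rows sum to zero, so they agree entirely. Since $T_{0j}=0$ for $j\ge1$, restriction to the solver indices proves (b). $\square$

## 5. Sharpness and failure of tracking

This section shows that Theorems 3.1 and 3.2 are sharp, and then adds the event-triggered corrections. All programs below have $\ell=0$ and $\mathcal K=\mathcal Q_3^m$ for some $m$.

### 5.1. Graphs without detailed balance

**Theorem 5.1** (Necessity of detailed balance). *Suppose that the graph is strongly connected and fails detailed balance. For all $\alpha,\gamma,\bar\varepsilon>0$ and $\kappa\ge0$, there is a program that has a contractive spurious equilibrium for every $\varepsilon\in(0,\bar\varepsilon]$. For $\kappa=0$, this is a locally exponentially stable state of (2.4) for all bounded delays.*

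*Proof.* We claim that the convex cone of matrices $M_0(w)$ is all of $\mathbb R^{N\times N}$. Otherwise, some $C\ne0$ satisfies the hypothesis of Lemma 4.3 with $\sigma=0$. Part (b) gives
$$
C=C^\top=D-DT_\circ^{-1}.
$$
Hence $DT_\circ^{-1}$ is symmetric, which means that $DT_\circ=T_\circ^\top D$. Thus $d_ia_{ij}=d_ja_{ji}$ for all $i,j$.

Since $C\ne0$, some $d_i$ is nonzero. If $a_{ij}>0$, then $d_j$ is nonzero and has the same sign as $d_i$. By strong connectivity, all $d_j$ have one sign. This is detailed balance, a contradiction.

In particular, $M_0(w)=I$ for some pattern. Lemma 4.2 gives a contractive spurious equilibrium for all small $\varepsilon$. Multiplying $(q,z,\varepsilon)$ by a common positive factor preserves (2.7) and $D\mathcal N_\varepsilon$. A large factor extends the range to $(0,\bar\varepsilon]$. $\square$

**Remark 5.1.** The experiments in [12] use a complete graph with equal weights. Changing a single weight by any small amount destroys detailed balance, because the products of weights around a triangle then differ in the two orientations. Theorem 5.1 applies to the perturbed graph however small $\alpha/\gamma$ is.

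### 5.2. Objectives with curvature below one

**Theorem 5.2** (Sharpness of unit curvature). *Let $0<\sigma<1$ and $\bar\varepsilon>0$. For every sufficiently large integer $k$, take the directed ring with $N=2k$ solvers, weights $a_{i,i+1}=1$, gain ratio $\alpha/\gamma=k$, and $\kappa=0$. Then some program with $Q\succ\sigma I$ has a contractive spurious equilibrium for every $\varepsilon\in(0,\bar\varepsilon]$.*

*Proof.* By Lemma 4.2 and scaling, it suffices to find a symmetric positive definite $M_\sigma(w)$. Suppose that there is none.

Concatenating all cyclic shifts of a pattern produces a circulant $M_\sigma$. Within the space of circulant matrices, separate the convex cone of these matrices from the symmetric positive definite ones. This gives a circulant $C\ne0$ with $\operatorname{tr}C\ge0$. Because $C$ is shift invariant, $\langle C,M_\sigma(w)\rangle\le0$ for every pattern.

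By Lemma 4.3(a), row $i\ge1$ of $\widehat CT$ is supported on $\{i,i+1\}$. It also sums to zero. Since $CT_\circ$ is circulant, $CT_\circ=d(T_\circ-I)$ for a scalar $d\ne0$.

The eigenvalues of $T_\circ$ are $1+k(1-e^{\mathrm i\pi j/k})$. Their real parts are at least one, and exceed one for $0<j<N$. Hence $\operatorname{tr}(I-T_\circ^{-1})>0$, so $d>0$, and we may take $C=I-T_\circ^{-1}$. This matrix has norm at most two and zero row and column sums. Substituting $\eta=\xi-Tw$, we obtain, for every pattern,
$$
(1-\sigma)\sum_{j,l=1}^NC_{jl}\,\xi_j\cdot\xi_l\le k\sum_{j=1}^N\xi_j\cdot(w_j-w_{j+1}). \tag{5.1}
$$

Choose any regular $w_0$. For $r=1,\dots,k$, put $\varphi_r=2\pi r/k$ and
$$
w_{2r-1}=e_+(\varphi_r)-e_-(\varphi_r),\qquad w_{2r}=e_+(\varphi_r)-t\,e_-(\varphi_r),\qquad t>0.
$$
Here $\xi_j=\Pi(w_j)+kP(w_j)(w_j-w_{j+1})$. By (4.6), $\xi_{2r-1}=e_+(\varphi_r)$, and odd nodes contribute zero to the right side of (5.1).

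The vector $\xi_{2r}$ is orthogonal to $e_-(\varphi_r)$ for every $t$. With $b=1-\cos(2\pi/k)$, letting $t\to\infty$ gives
$$
\xi_{2r}\to(1+kb)\,e_+(\varphi_r),\qquad\xi_{2r}\cdot(w_{2r}-w_{2r+1})\to(1+kb)\,b .
$$
The right side of (5.1) thus tends to $k^2b(1+kb)$, which is bounded as $k\to\infty$.

The limiting vectors satisfy $\xi_j=e_+(\pi j/k)+O(1/k)$, uniformly in $j$. Since $e_+(\varphi)\cdot e_+(\varphi')=\frac12(1+\cos(\varphi-\varphi'))$,
$$
\sum_{j,l}C_{jl}\,\xi_j\cdot\xi_l=k\operatorname{Re}\Big(1-\frac1{1+k(1-e^{\mathrm i\pi/k})}\Big)+O(1)=k\Big(\frac{\pi^2}{1+\pi^2}+o(1)\Big).
$$
This contradicts (5.1) for large $k$. $\square$

### 5.3. Event-triggered sparse correction

**Theorem 5.3** (Failure at any prescribed correction rate). *Suppose that the graph is strongly connected and fails detailed balance. Fix $\alpha,\gamma,\bar\tau,p,\pi_i$, the threshold parameters in (2.6), and a rate $r_*>0$. Fix also a positive $C^1$ smoothing schedule with $\varepsilon$ and $\dot\varepsilon$ bounded.*

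*Then there are a program with optimizer $x^*$, a number $\Delta_0>0$, and a nonempty open set of histories with the following property. For all $0<\Delta_{\min}<\Delta_{\max}\le\Delta_0$, there is a gain $\beta\in(0,1)$ with correction rate at least $r_*$ such that the solutions of (2.4)–(2.6) from these histories satisfy*
$$
\|x_i(t)-x^*\|\ge1,\qquad\|x_i(t)-x_0(t)\|\ge1\qquad(i=1,\dots,N,\ t\ge0).
$$
*The anchor may start exactly on the smoothed KKT path. For the rings of Theorem 5.2, the same conclusion holds with $Q\succ\sigma I$ for some $r_*>0$.*

*Proof.* Choose a set $\mathcal P$ of $p$ solvers and a number $\kappa_*>Nr_*/(2p)$. Put $\kappa_i=\kappa_*$ on $\mathcal P$, and $\kappa_i=0$ at all other nodes. The proof of Theorem 5.1 and Lemma 4.2 give a contractive equilibrium $\bar z$ at $\varepsilon=0$ that satisfies (4.2). Write $\Delta=\Delta_{\max}$ and set
$$
\beta=\frac{\kappa_*\Delta}{1+\kappa_*\Delta}.
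$$
As $\Delta\to0$, the correction rate tends to $2p\kappa_*/N>r_*$.

Choose $\rho>0$ so small that the following hold whenever $\|z_i-\bar z_i\|_*\le2\rho$ for all $i$:

- Each $w_i$ is regular, and $\mathcal N_0$ is $\frac12$-Lipschitz on each ball.
- The Top-$p$ set is $\mathcal P$, and any two values of $V_s$ have ratio below $\sqrt\vartheta$.
- Each solver state $x_i$ is at distance at least $\rho_1>0$ from both $x_0$ and $\bar x_0=x^*$.

Require $e^{\lambda_e\Delta}<\sqrt\vartheta$. While the states remain in these balls, (2.6) is never met. Hence $t_k=k\Delta$ and $\mathcal P_k=\mathcal P$.

Assume first that $\varepsilon,|\dot\varepsilon|\le\varepsilon_0$, with $\varepsilon_0$ small. On the balls, $\mathcal F(z)=\gamma(\mathcal N_0(z)-z)+O(\varepsilon_0)$. Remove the drift between corrections by setting
$$
\tilde z_i(t)=z_i(t)-\bar z_i-(t-t_k)\,\kappa_i(\bar z_i-\bar z_0),\qquad t_k\le t<t_{k+1},
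$$
and $\tilde z_i=z_i-\bar z_i$ for $t\le0$. For small $\Delta$, the bound $\|\tilde z_i\|_*\le\rho$ keeps $z_i$ in its ball.

Subtracting $\gamma(\mathcal N_0(\bar z_i)-\bar z_i)=(L\bar z)_i$ from (2.4) shows that $y_i=\|\tilde z_i\|_*$ satisfies the differential inequality in (2.8), with $c=\gamma/2$ and $b=C(\Delta+\varepsilon_0)$. The constant $C$ is independent of $\Delta$ and $\varepsilon_0$. Since $(1-\beta)\kappa_*\Delta=\beta$, the jumps are exactly
$$
\tilde z_i(t_k^+)=(1-\beta)\,\tilde z_i(t_k^-)+\beta\,\tilde z_0(t_k),\qquad i\in\mathcal P .
$$
The other $\tilde z_i$ are continuous.

If $C(\Delta+\varepsilon_0)\le\gamma\rho/2$, then Lemma 2.1 with $Y\equiv\rho$ traps every history that lies within distance less than $\rho$ of $\bar z$. For small $\varepsilon_0$, this includes an anchor placed on the smoothed path.

For the given schedule, multiply $q$ and the states by a large factor $s$. In the original variables, this replaces $\varepsilon(t)$ by $\varepsilon(t)/s$ and rescales $\varrho_d$, whose value was not used. Take $s$ so large that the bound $\varepsilon_0$ is met and $s\rho_1\ge1$.

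For the last assertion, use the equilibrium obtained in the proof of Theorem 5.2. By Lemma 4.2, it persists together with (4.2) for small $\kappa_*>0$, and the argument above applies. $\square$

**Remark 5.2** (The regularity assumptions hold). Suppose also that $\inf_t\varepsilon(t)>0$. In these examples $\mathcal J_\varepsilon^{-1}$ is uniformly bounded. The explicit formula shows that $\partial_\varepsilon\Pi^\varepsilon$ is bounded, and homogeneity gives $\Pi^\varepsilon(w)-P_\varepsilon(w)w=\varepsilon\,\partial_\varepsilon\Pi^\varepsilon(w)$. By (2.3), $\mathcal F(z)+\gamma z$ is therefore bounded.

Every large ball is thus forward invariant, and the uniform regularity required by [12, Assumption 4.1] holds on it. A constant anchor history satisfies [12, Assumption 4.2]. With zero delay, the conclusion of [12, Theorem 5.2] would be exact synchronization. Its impulsive-delay condition therefore cannot be removed, nor replaced by a lower bound on the correction rate that ignores the problem data.

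## 6. An explicit example with three cones

This section gives a small spurious equilibrium that can be checked by hand. Its cone is $\mathcal Q_3^3$, as in the three-finger model of [12], and there are no equality constraints.

Take the directed ring with three solvers, $\alpha=\gamma$, and $\kappa=0$, so that $(Tw)_i=2w_i-w_{i+1}$. Let $e,f$ be as in Lemma 4.3, and let $\mathbf n=e_-(\varphi)$ with $\cos\varphi=12/13$. Then $\mathbf n\cdot e=1/26$ and $\mathbf n\cdot f=25/26$. For $\rho\in[9,9.4]$, Table 1 lists a limit of regular one-block patterns in which $P(w_1)\to I-\mathbf n\mathbf n^\top$.

**Table 1.** Limiting pattern on the directed three-ring.

| $i$ | $w_i$ | $\xi_i$ | $\eta_i$ |
|---|---|---|---|
| 1 | $0$ | $-5e+f-\frac{10}{13}\mathbf n$ | $-\frac{10}{13}\mathbf n$ |
| 2 | $5e-f$ | $(10-\rho)e$ | $2f$ |
| 3 | $\rho e$ | $2\rho e$ | $0$ |

Concatenating the three cyclic shifts gives vectors in $\mathbb R^9$ with
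$$
\xi_j\cdot\eta_j=0,\qquad\xi_j\cdot\eta_{j+1}=\frac{88-10\rho}{169},\qquad\xi_{j+1}\cdot\eta_j=\frac{5\rho-50}{169}.
$$
The last two values are negative throughout the interval, and their difference changes sign at $\rho=9.2$.

Pass to a nearby regular pattern, and then to a small $\varepsilon>0$, defining $\xi_i$ by (2.3) with $w_i'=(Tw)_i$. By the intermediate value theorem, some $\rho$ again makes the two off-diagonal values equal, and they remain smaller than the diagonal value. With differences taken from node 3, the matrix $X^\top\Lambda$ is then a positive multiple of $\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

The formula in Lemma 4.1 now gives a strongly convex program for which the three solvers rest at three distinct points. By scaling, such a program exists for every $\varepsilon>0$. No stability is claimed for this small example; Lemma 4.2 obtains stability by adding cones.

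## 7. Conclusions

Coupling copies of a globally convergent SOC solver can create stable wrong answers. On strongly connected graphs, detailed balance is the exact condition that excludes spurious equilibria for all programs. Unit curvature is the exact lower bound on the Hessian that guarantees convergence on all graphs, for constant data and correction gains at most one. The contact-force experiments of [12] satisfy both conditions. Since the second can be enforced by rescaling the objective, it also gives a simple design rule.

The results have limits. The programs depend on the graph and the gains, and the stable examples may need many cones and have small basins. Theorem 5.3 reaches a prescribed correction rate through small, frequent corrections, so it does not cover every fixed pair $(\beta,\Delta_{\max})$. Theorem 3.2 concerns constant data, and Theorem 3.1 excludes equilibria only. Whether a graph with detailed balance can sustain a spurious periodic orbit when the curvature is below one is not settled here.
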